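# Streaming Adaptive Submodular Maximization Takes log\* k ± O(1) Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy policies for adaptive submodular maximization need access to the whole pool of items. For items that arrive in a stream, constant approximation ratios have been obtained under extra assumptions, such as semi-policywise submodularity. We determine what is possible for monotone objectives without such assumptions. With a budget of $k$ items and $p$ passes in adversarial order, the optimal ratio against the best pool-based policy is $(1+o(1))/\ln^{(p)}k$, where $\ln^{(p)}$ is the $p$-fold iterated logarithm. The same holds for a knapsack constraint and, up to a constant factor, for matroids. Hence $\log^*k\pm O(1)$ passes are necessary and sufficient for a constant ratio. With $O_\varepsilon(1)$ further passes, we come within $\varepsilon$ of the pool-based greedy ratios $1-1/\mathrm e$ for cardinality and $1/2$ for matroids. Our policies decide on each item when it arrives, while our lower bound allows unlimited computation and a buffer of any prescribed size.

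## 1 Introduction

In active learning, experimental design and viral marketing, a decision maker commits to items one at a time and learns something from each commitment. Golovin and Krause [8] identified adaptive submodularity as a property that makes such tasks tractable. For a monotone objective, their greedy policy has ratio $1-1/\mathrm e$ under a cardinality constraint $k$, and $1/2$ under a matroid constraint [9], however the states of the items are correlated. That policy is *pool-based*: it scans every item before each selection, so it needs $k$ passes over a stream. Descending thresholds [3] reduce this to $O(\varepsilon^{-1}\log(k/\varepsilon))$ passes. We know of no earlier constant-ratio policy for this class that makes $o(\log k)$ passes in adversarial order.

Tang and Yuan [16] studied a single pass in adversarial order. They obtained constant ratios for cardinality and knapsack constraints by also assuming *semi-policywise submodularity*, which says that no observation can raise the optimal remaining value above the original optimum. This leaves the basic question open: how much does a stream lose against a pool under adaptive submodularity alone?

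We answer this question for every number of passes. Let $k$ be the largest size of a feasible set, and write $L_p=\ln^{(p)}k$. We obtain the following ratios, where the middle column assumes $L_p\ge9$.

| Constraint | $p$ passes | $\log^*k+O(\varepsilon^{-1}\log\varepsilon^{-1})$ passes |
|---|---|---|
| Cardinality (Theorems 1, 2) | $1/(L_p+8)$ | $1-1/\mathrm e-\varepsilon$ |
| Knapsack (Theorem 3) | $1/(L_p+9\sqrt{L_p}+9)$ | $\Omega(1)$ |
| Matroid (Theorem 4) | $1/(34L_p)$ | $1/2-\varepsilon$ |

Our main result, Theorem 5, is a matching lower bound. For $L_p\ge100$, no $p$-pass policy has ratio better than
$$\frac1{L_p-9\ln L_p-11},$$
even under a cardinality constraint. Thus one pass loses a factor asymptotic to $\ln k$, two passes lose $\ln\ln k$, and no fixed number of passes gives a constant ratio. In particular, the extra assumption of [16] cannot be dropped.

The iterated logarithm arises because a policy can learn the scale of the realized instance only by spending its budget. A pass that spends a small part of the budget shrinks the uncertainty about this scale from a factor $R$ to a factor polylogarithmic in $R$. The lower bound shows that it cannot shrink much faster.

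## 2 Related Work

*Stream-based submodular optimization.* For deterministic objectives under a cardinality constraint, one pass and a small buffer give ratio $1/2-\varepsilon$ [2], and $O(1/\varepsilon)$ passes give $1-1/\mathrm e-\varepsilon$ [14]. Hajiaghayi, Mittal and Monemizadeh [11] recently proved optimal bounds for matroids and knapsacks. These algorithms discard items or maintain several solutions. Neither is possible here, because seeing a state requires an irrevocable selection.

Our rule for uniform costs adapts Kuhnle's test [13], which compares a marginal with the current value. Geometrically growing thresholds are also classical in one-way trading and online knapsack [5, 17]. Our matroid policy uses a span test in the spirit of Chakrabarti and Kale [4]. It charges randomly rejected candidates to accepted ones, as in [12].

*Adaptive submodular maximization.* The closest work is [16]. Fujii and Kashima [7] treat random order, with and without a buffer, under a different extra assumption called policy-adaptive submodularity. Sabato and Hess [15] study the emulation of pool algorithms on i.i.d. streams. Esfandiari, Karbasi and Mirrokni [6] bound the number of rounds of feedback, which is a different resource, since one pass may contain $k$ such rounds.

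Our hard instance borrows from [6] the idea of hidden classes of duplicates with geometrically decreasing sizes. Its distribution of scales comes from one-way trading [5]. The nesting of blocks follows the general pattern of pass elimination [10]. A $\log^*$ bound on rounds is also known for best-arm identification [1].

## 3 Preliminaries

### 3.1 Items

Let $E$ be a set of $n$ items. Each item $e$ has a random state $\Phi(e)$ in a finite set, and the joint law of $\Phi$ is known and arbitrary. A *partial realization* $\psi$ specifies the states of a set $\mathrm{dom}(\psi)$ of items. We write $\Phi\sim\psi$ if $\Phi$ agrees with $\psi$, and we consider only partial realizations of positive probability. Selecting $S\subseteq E$ yields utility $f(S,\Phi)\ge0$.

### 3.2 Policies

A *pool-based policy* selects items in any order and sees the state of each item after selecting it. Selections are irrevocable, and the selected set must always be feasible. Policies may use random coins independent of $\Phi$.

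A *$p$-pass policy* sees the items $p$ times, in an order $\sigma$ fixed by an adversary. It can select an item only when that item arrives. The case $p=1$ is the model of [16].

For the lower bound we also allow a *buffer* of size $m$. At each arrival, the policy may select any of the buffered items and the arriving item, one after another. It then keeps at most $m$ of these items in the buffer. Its other memory is unlimited.

We write $f_{avg}(\pi)$ for the expected utility of $\pi$, suppressing $\sigma$. An optimal pool-based policy is denoted by $\pi^*$.

### 3.3 Problem Formulation and Additional Notations

A policy has *ratio* $\alpha$ if $f_{avg}(\pi)\ge\alpha f_{avg}(\pi^*)$ for every $\sigma$.

**Definition 1 ([8]).** The *marginal* of $e$ given $\psi$ is
$$\Delta(e\mid\psi)=\mathbb E\big[f(\mathrm{dom}(\psi)\cup\{e\},\Phi)-f(\mathrm{dom}(\psi),\Phi)\mid\Phi\sim\psi\big].$$
The function $f$ is *adaptive monotone and adaptive submodular* if $\Delta(e\mid\psi)\ge\Delta(e\mid\psi')\ge0$ whenever $\psi'$ extends $\psi$.

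This is our only assumption on $f$. Items already selected have marginal zero.

Put $f_0=\mathbb E f(\emptyset,\Phi)$, $\mathrm{OPT}=f_{avg}(\pi^*)-f_0$ and $v=\max_e\Delta(e\mid\emptyset)$. We may assume that all singletons are feasible and that $v>0$, so $0<v\le\mathrm{OPT}$. Our policies are given $k$ and $v$. The number $v$ can be computed offline, like the estimate of the optimum used in [16]. Beyond this, they evaluate one marginal per arrival.

The *gain* $V$ of a run is the sum of the marginals of the selected items, each taken at the moment of selection. The following standard lemma is proved in the appendix.

**Lemma 1.** *Let $\pi$ end with observation $\psi$ and gain $V$. Then $f_{avg}(\pi)=f_0+\mathbb EV$. Let $\pi'$ be run on the same $\Phi$ with independent coins. Let $O$ be the set it selects, and let $u(o)$ be the marginal of $o$ when $\pi'$ selects it. Then*
$$f_{avg}(\pi')-f_0=\mathbb E\sum_{o\in O}u(o)\le\mathbb EV+\mathbb E\sum_{o\in O}\min\{u(o),\Delta(o\mid\psi)\}.$$

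Since $f_0\ge0$, proving $\mathbb EV\ge\alpha\,\mathrm{OPT}$ establishes ratio $\alpha$.

Let $L_0=k$ and $L_i=\ln L_{i-1}$, and let $\log^*k$ be the first $i$ with $L_i\le1$. If $L_p\ge9$, then $L_{i-1}\ge2L_i$ for all $i\le p$, so
$$\sum_{i=1}^pL_i\le2L_1,\qquad\sum_{i=1}^p\frac1{L_i}\le\frac2{L_p}.\tag{1}$$
All our policies use the *rates* $r_i=L_iL_{i+1}$ for $i<p$, together with a last rate $r_p\ge L_p$ chosen in each section. These satisfy
$$r_{i-1}\le L_{i-1}r_i\quad(2\le i\le p),\qquad\sum_{i<p}\frac{L_i}{r_i}\le\frac2{L_p}.\tag{2}$$

## 4 Uniform Cost

In this section a set is feasible if it has at most $k$ items.

### 4.1 Algorithm Design

The threshold rises with the gain during a pass and is lowered between passes. Set $r_p=L_p+5$.

> **Algorithm 1.** Start with $V=0$ and $\psi=\emptyset$. In pass $i=1,\dots,p$, when $e$ arrives:
> 1. Let $\theta=(v+r_iV)/k$.
> 2. If $\Delta(e\mid\psi)>\theta$, select $e$, add this marginal to $V$, and add the state of $e$ to $\psi$.

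### 4.2 Performance Analysis

**Theorem 1.** *If $L_p\ge9$, Algorithm 1 selects at most $k$ items and has ratio $1/(L_p+8)$.*

*Proof.* Marginals never increase, and the threshold never decreases within a pass. Hence, at the end of pass $i$,
$$\Delta(e\mid\psi)\le(v+r_iV)/k\quad\text{for every }e.\tag{3}$$

Let $\theta_i$ be the threshold at the start of pass $i$. At that time all marginals are at most $L_{i-1}\theta_i$. For $i=1$ this is the definition of $v$, and for $i>1$ it follows from (2) and (3).

Each selection in pass $i$ multiplies the threshold by more than $1+r_i/k$. If the pass makes $t\ge1$ selections, its last selection therefore shows that $(1+r_i/k)^{t-1}<L_{i-1}$. Using $\ln(1+x)\ge x/(1+x)$, we get $t\le1+L_i+kL_i/r_i$.

By (1) and $L_1\ge9$, we have $\sum_i(1+L_i)\le4L_1\le k/L_1\le k/L_p$. So the total number of selections is at most
$$k\Big(\frac1{L_p}+\frac2{L_p}+\frac{L_p}{L_p+5}\Big)\le k.$$

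Now apply Lemma 1 and (3) twice, first with $\pi^*$ and then with the policy that selects the best singleton:
$$\mathrm{OPT}\le(1+r_p)\mathbb EV+v,\qquad v\le\mathbb EV+(v+r_p\mathbb EV)/k.$$
Since $k\ge r_p+2$, the second inequality gives $v\le2\mathbb EV$. The first then gives $\mathrm{OPT}\le(L_p+8)\mathbb EV$. $\square$

Algorithm 1 can also be run on a small part of the budget, just to locate the scale. Descending thresholds then complete the solution. The details are in the appendix.

**Theorem 2.** *For $0<\varepsilon\le1/2$, a deterministic policy has ratio $1-1/\mathrm e-\varepsilon$ using $\log^*k+O(\varepsilon^{-1}\log\varepsilon^{-1})$ passes.*

## 5 Nonuniform Cost

Now each item has a cost $c(e)\in(0,1]$, and the budget is normalized to $1$.

### 5.1 Algorithm Design

Set $s=\sqrt{L_p}$, $r_p=L_p+8s$ and $R=L_p+9s+9$. As in [16], we mix a density rule with the best singleton.

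> **Algorithm 2.**
> 1. With probability $(s+8)/R$, select only the first item with $\Delta(e\mid\emptyset)=v$.
> 2. Otherwise, maintain $U=v/s+V$. In pass $i=1,\dots,p$, select an arriving item $e$ if $\Delta(e\mid\psi)>r_i\,c(e)\,U$.

### 5.2 Performance Analysis

**Theorem 3.** *If $L_p\ge9$, Algorithm 2 respects the budget and has ratio $1/R$.*

*Proof.* Consider the second branch. As before, at the end of pass $i$,
$$\Delta(e\mid\psi)\le r_i\,c(e)\,U\quad\text{for every }e.\tag{4}$$

Suppose that the budget is exceeded, and stop the run just after the first selection that exceeds it. Suppose pass $i$ makes $t\ge1$ selections, with marginals $w_1,\dots,w_t\le v$. Let $U_0,\dots,U_t$ be the successive values of $U$ in this pass. The cost of these selections is less than $r_i^{-1}\sum_jw_j/U_{j-1}$. Moreover,
$$\sum_{j=1}^t\frac{w_j}{U_{j-1}}\le\sum_{j=1}^t\frac{w_j}{U_j}+v\sum_{j=1}^t\Big(\frac1{U_{j-1}}-\frac1{U_j}\Big)\le\ln\frac{U_{t-1}}{U_0}+1+s.$$

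For $i>1$, apply (4) for pass $i-1$ to the last selected item. This gives $U_{t-1}/U_0\le r_{i-1}/r_i\le L_{i-1}$. For $i=1$, the first $t-1$ items form a feasible set, so $U_{t-1}/U_0\le1+ks\le k\mathrm e^s$.

In both cases the pass costs at most $(L_i+3s)/r_i$. Since $s\ge3$ and $3s\le L_i$, (2) bounds the total cost by
$$\frac4{s^2}+\frac{s^2+3s}{s^2+8s}=1+\frac4{s^2}-\frac5{s+8}\le1,$$
a contradiction.

For the gain $V$ of the second branch, Lemma 1 and (4) give $\mathrm{OPT}\le(1+r_p)\mathbb EV+(s+8)v$. The right side is exactly $R$ times the expected gain of Algorithm 2. $\square$

## 6 Matroid Constraint

Now the feasible sets are the independent sets of a matroid of rank $k$.

### 6.1 Algorithm Design

A matroid has no single budget that can be divided among the passes, and one cheap selection may block a valuable item. We therefore select each promising item only with a small probability. If the item is rejected, we keep a record of it. Records act as local thresholds: they enter span tests, but are never selected from memory.

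Scale $f$ so that $v=1$. The parameters are a base $\lambda>1$, integers $b_i\ge1$ and probabilities $\delta_i\in(0,1]$. The *grade* of an item is $\lceil\log_\lambda\Delta(e\mid\psi)\rceil$, or $-\infty$ if its marginal is zero. A *record* is a pair consisting of an item and an integer grade. Let $G_j$ be the set of items that have a record of grade at least $j$.

> **Algorithm 3.** Start with $S=\emptyset$, no records, and $h=0$. In pass $i=1,2,\dots$:
> 1. Subtract $b_i$ from $h$ and from the grade of every record.
> 2. Call an arriving item $e$ of grade $j$ a *candidate* if $j>h$ and $e\notin\mathrm{span}(S\cup G_j)$.
> 3. For each candidate, toss a fresh coin. With probability $\delta_i$, select $e$ and add it to $S$. Otherwise, create the record $(e,j)$.

The set $S$ is always independent. An implementation needs only $k$ records, since a basis of the records with maximum total grade has the same spans $\mathrm{span}(G_j)$. The analysis keeps all records.

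### 6.2 Performance Analysis

We first prove a lemma for arbitrary parameters. Let $V_i$ be the gain in pass $i$. Let $C_i$ be the value of $k\lambda^h+\sum_{\text{records }(e,j)}\lambda^j$ after pass $i$, so that $C_0=k$.

**Lemma 2.** *If Algorithm 3 makes $P$ passes, then*
$$\mathbb EC_i\le\lambda^{-b_i}\mathbb EC_{i-1}+\lambda(\delta_i^{-1}-1)\mathbb EV_i\qquad(1\le i\le P),\tag{5}$$
$$\Big(1-\sum_{i=1}^P(b_i-1)\delta_i\Big)\mathrm{OPT}\le(1+\lambda)\mathbb EV+\mathbb EC_P.\tag{6}$$

*Proof.* A candidate with marginal $w$ adds $w$ to $V_i$ with probability $\delta_i$. Otherwise it adds at most $\lambda w$ to $C_i$. This proves (5).

Before the first pass and at the end of every pass, the following invariant holds:
$$j>h\ \text{ and }\ \Delta(e\mid\psi)>\lambda^{j-1}\quad\Longrightarrow\quad e\in\mathrm{span}(S\cup G_j).\tag{7}$$
It is vacuous initially. At the end of a pass, such an item had grade at least $j$ on arrival, so it was already spanned, or was selected, or was recorded.

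Take $O$ and $u$ from Lemma 1 with $\pi'=\pi^*$. Let $z_i(o)$ be the minimum of $u(o)$ and the marginal of $o$ at the start of pass $i$. Let $z(o)$ be the same minimum at the end of the run. We will bound $\sum_{o\in O}z(o)$.

*Exchanges.* For the analysis, maintain a set $Q\subseteq O\setminus S$ such that $S\cup Q$ is independent, starting from $Q=O$. Suppose $e$ is selected in pass $i$ with grade $j$.

- If $e\in Q$, remove it from $Q$. In this case $z(e)=0$.
- Otherwise, if $S\cup Q\cup\{e\}$ contains a circuit, that circuit is unique and meets $Q$. Remove from $Q$ an item $o$ of the circuit with the smallest $z_i(o)$. Call $(z_i(o)-\lambda^j)^+$ the *excess* of this step.

Each selection removes at most one item, and $\lambda^j$ is at most $\lambda$ times its marginal. Therefore, at the end of the run,
$$\sum_{o\in O}z(o)\le\lambda V+(\text{total excess})+\sum_{o\in Q}z(o).\tag{8}$$

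*Surviving items.* For $x>0$, we count the items $o\in Q$ with $z(o)>x$. There are at most $k$. If $x\ge\lambda^h$, choose $\ell$ with $\lambda^\ell\le x<\lambda^{\ell+1}$. By (7), these items lie in $\mathrm{span}(S\cup G_{\ell+1})$. They are independent together with $S$, so their number is at most the number of records $(e,j)$ with $\lambda^j>x$. Integrating over $x$ gives $\sum_{o\in Q}z(o)\le C_P$.

*Excess.* Fix a pass $i$, and condition on $\Phi$, the run of $\pi^*$ and the earlier passes. Fix $x>0$, choose $\ell$ with $\lambda^\ell\le x<\lambda^{\ell+1}$, and put $A=\{o\in O:z_i(o)>x\}$. Call a candidate $e$ of this pass *risky* if, on arrival, its grade is at most $\ell$ and $e\in\mathrm{span}(S\cup A)$.

A risky candidate has grade $j\ge\ell+2-b_i$. Indeed, suppose $j\le\ell+1-b_i$. As $j>h$, the integer $\ell+1$ exceeds the value of $h$ before this pass. By (7) and Step 1,
$$A\subseteq\mathrm{span}(S\cup G_{\ell+1-b_i})\subseteq\mathrm{span}(S\cup G_j).$$
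Then $e\in\mathrm{span}(S\cup G_j)$, so $e$ is not a candidate. Thus risky candidates have at most $b_i-1$ different grades.

For each such grade $j$, consider
$$\mathrm{rank}(A\cup S\cup G_j)-\mathrm{rank}(S\cup G_j).$$
This quantity lies in $[0,|A|]$ and never increases during the pass. A risky candidate of grade $j$ joins $S\cup G_j$ *whatever its coin shows*. It leaves the first rank unchanged and raises the second by one. Hence there are at most $(b_i-1)|A|$ risky candidates. Being risky is determined before the coin is tossed, so the expected number that are selected is at most $(b_i-1)\delta_i|A|$.

The excess of a step is the measure of the set of $x$ with $\lambda^j\le x<z_i(o)$. For each such $x$ we have $j\le\ell$, and the choice of $o$ puts the circuit inside $S\cup A\cup\{e\}$. So the selected item was risky for $x$. Integrating over $x$ and removing the conditioning, the expected excess of pass $i$ is at most
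$$(b_i-1)\delta_i\,\mathbb E\sum_{o\in O}z_i(o)\le(b_i-1)\delta_i\,\mathrm{OPT}.$$
Substituting both bounds into (8) and applying Lemma 1 proves (6). $\square$

**Theorem 4.** *For every matroid of rank $k$:*

*(a) if $L_p\ge9$, a $p$-pass policy has ratio $1/(34L_p)$;*

*(b) for $0<\varepsilon\le1/2$, a policy with $\log^*k+O(\varepsilon^{-1}\log\varepsilon^{-1})$ passes has ratio $1/2-\varepsilon$.*

*Proof.* Suppose $L_p\ge9$ and $\lambda\le\mathrm e$. For $i\le p$, set
$$r_p=L_p,\qquad\beta=\frac{\varepsilon\ln\lambda}3,\qquad b_i=\Big\lceil\frac{2L_i}{\ln\lambda}\Big\rceil,\qquad\delta_i=\frac\beta{r_i}.$$
By (2), $\sum_{i\le p}(b_i-1)\delta_i\le\frac{2\varepsilon}3(1+2/L_p)\le\varepsilon$. Also $\lambda^{-b_i}\le L_{i-1}^{-2}$, and $r_i\le L_i^2$ for $i<p$. Unrolling (5) therefore gives
$$\mathbb EC_p\le\frac1k+\frac{\lambda L_p}\beta\sum_{i\le p}\mathbb EV_i.\tag{9}$$

For (a), take $\lambda=\mathrm e$ and $\varepsilon=1/2$. Since $\mathrm{OPT}\ge v=1$, (6) and (9) yield
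$$(1/2-1/k)\,\mathrm{OPT}\le(1+\mathrm e+6\mathrm eL_p)\,\mathbb EV.$$
As $L_p\ge9$ and $k\ge\mathrm e^9$, this implies $\mathrm{OPT}\le34L_p\mathbb EV$.

For (b), take $\lambda=1+\varepsilon$. If $k\ge\mathrm e^9$, choose $p\le\log^*k$ with $9\le L_p<\mathrm e^9$. Otherwise take $p=0$. In both cases $\mathbb EC_p=O(\varepsilon^{-2})\,\mathrm{OPT}$.

Append passes with $b_i=\delta_i=1$. They add nothing to the sum in (6), and by (5) each divides $\mathbb EC$ by at least $\lambda$. After $O(\varepsilon^{-1}\log\varepsilon^{-1})$ of them, $\mathbb EC_P\le\varepsilon\,\mathrm{OPT}$. Then (6) gives $(1-2\varepsilon)\mathrm{OPT}\le(2+\varepsilon)\mathbb EV$, and rescaling $\varepsilon$ completes the proof. $\square$

## 7 Lower Bound

**Theorem 5.** *Let $p\ge1$, $L_p\ge100$ and $m\ge0$. There are an adaptive monotone, adaptive submodular instance with cardinality constraint $k$ and an order $\sigma$ such that every randomized $p$-pass policy $\pi$ with buffer size $m$ satisfies*
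$$f_{avg}(\pi)\le\frac{f_{avg}(\pi^*)}{L_p-9\ln L_p-11}.$$
*This holds even if $\pi$ knows the instance and $\sigma$. In every realization, $f$ is a weighted coverage function. The instance has $n\le(k(m+1))^{O(p+L_p^3)}$ items, and $n\le k^{O(p)}$ if $m=0$.*

### 7.1 Instance Design

Items arrive in levels of increasing weight. Levels up to a hidden index $X$ contain $k$ distinct things to cover, while higher levels contain few. The closer a higher level is to $X$, the more selections it takes to discover that it is poor.

*Parameters.* Put $q=\lfloor L_p-9\ln L_p\rfloor$ and $\lambda=\mathrm e^{1/q}$. Define $M_{p+1}=1$ and $M_p=q^2$. For $i=p,\dots,1$, define
$$D_i=\lceil\lambda^{M_i}\rceil,\qquad M_{i-1}=M_i^4D_i,\qquad N_i=\Big\lfloor\frac k{M_i^2D_i}\Big\rfloor-1.$$

We check that $M_0\le k$. Suppose $M_i/q\le L_i-9\ln L_i$, which holds for $i=p$. Then $M_i\le L_i^2$ and $D_i\le2L_{i-1}/L_i^9$. Hence
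$$M_{i-1}\le2L_{i-1}/L_i\le L_{i-1}/2\le L_{i-1}-9\ln L_{i-1}.$$
By induction, $M_0\le k$. Consequently $k\ge q^8$ and $k/(M_i^2D_i)\ge4$ for $1\le i\le p$, and
$$\frac k{2M_i^2D_i}\le N_i\le\frac k{M_i^2D_i}-1,\qquad N_1\le\dots\le N_p,\qquad\sum_{i=1}^p\frac1{M_i}\le\frac2{q^2}.\tag{10}$$
We will also use $\sum_{j\ge0}\lambda^{-j}\le q+1$.

*Levels and blocks.* The levels are $0,\dots,M_1-1$. For $1\le i\le p+1$, partition them into consecutive *$i$-blocks* of length $M_i$. These partitions are nested. Let $B_i(x)$ be the $i$-block containing $x$. Thus $B_1(x)$ contains all levels, and $B_{p+1}(x)=\{x\}$.

Draw a level $X$ with $\Pr[X=x]$ proportional to $\lambda^{-x}$. When $X=x$, the *capacity* of level $y$ is
$$n_x(y)=\begin{cases}k,&y\le x,\\ N_i+1,&y>x\text{ and }y\in B_i(x)\setminus B_{i+1}(x).\end{cases}$$

*Labels.* Let $d=\lfloor k/q^3\rfloor$. The *cut points* are $N_1,\dots,N_p$ and, if $m>0$, the multiples of $d$ in $[1,k]$. Their number $J$ is at most $p+2q^3$. The *band* of $t\in\{1,\dots,k\}$ is the number of cut points smaller than $t$. Put
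$$\eta=\frac1{q^2k(k+pM_1m)}.$$

Each level has $\lceil k\eta^{-J}\ln(kq^2)\rceil$ items, which gives the stated bounds on $n$. Each item $e$ receives a label $g(e)\in\{1,\dots,k\}$, with $\Pr[g(e)=t]$ proportional to $\eta^{\mathrm{band}(t)}$. The labels are independent of one another and of $X$. The order $\sigma$ is any fixed order that lists the levels from lowest to highest.

*States and utility.* An item $e$ of level $y$ has *target* $(y,\min\{g(e),n_X(y)\})$, and this target has weight $\lambda^y$. The state of $e$ consists of its target and the set of all items with that target. The utility of a set is the total weight of its distinct targets.

A target is *covered* if some selected item has it, and an item is covered if its target is. The observations determine which items are covered. An item of level $y$ has marginal $\lambda^y$ until it is covered, and marginal $0$ afterwards. So $f$ is adaptive monotone and adaptive submodular.

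### 7.2 Performance Analysis

Let $\kappa=\mathbb E[k\lambda^X]$.

**Lemma 3.** $f_{avg}(\pi^*)\ge(1-q^{-2})\kappa$.

*Proof.* Each label has probability at least $\eta^J/k$. So, given $X$, all $k$ labels occur at level $X$ with probability at least $1-q^{-2}$. On this event, repeatedly selecting an uncovered item of the highest possible level earns at least $k\lambda^X$. $\square$

Now fix a $p$-pass policy $\pi$ with buffer size $m$. The stream *leaves* a level once the last item of that level has been processed and the buffer has been updated.

An uncovered item with target $(y,t)$ is *premature* if some uncovered target $(y,t')$ has $\mathrm{band}(t')<\mathrm{band}(t)$. A run is *regular* if both of the following hold:

- No item is premature when it is selected.
- No buffered item is premature at a moment when the stream leaves its level.

**Lemma 4.** *For every $x$, conditional on $X=x$, the run is regular with probability at least $1-q^{-2}$.*

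*Proof.* Fix $x$, the policy's coins and an observed history. The history specifies the target of each covered item. For every other item, it says only that its target is uncovered. These are separate conditions on independent labels. Thus the label of an uncovered item has its original law, conditioned on its target being uncovered.

Let $(y,t')$ be the uncovered target of its level with the smallest $t'$. The item is premature with conditional probability at most
$$\frac{\Pr[\mathrm{band}(g)>\mathrm{band}(t')]}{\Pr[g=t']}\le k\eta.$$
Regularity involves at most $k+pM_1m$ checks, each on an item determined by the history at that time. A union bound proves the lemma. $\square$

Next, fix all labels and the policy's coins, and let $\mathcal R(x)$ be the run when $X=x$. Every pair of a level and a labeling has positive probability, so each $\mathcal R(x)$ is a legal run with at most $k$ selections.

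For $2\le i\le p$, consider an $i$-block $B$ inside the $(i-1)$-block $B'$. Call $B$ *heavy* if $\mathcal R(\max B')$ selects at least $N_i$ items from the levels in $B$. Call a level $x$ *light* if none of $B_2(x),\dots,B_p(x)$ is heavy.

Of the $M_i^3D_i$ blocks inside $B'$, at most $k/N_i\le2M_i^2D_i$ are heavy. By (10),
$$\text{the fraction of levels that are not light is at most }4/q^2.\tag{11}$$

The key lemma says that each pass locates a light $X$ only to within one more layer of blocks.

**Lemma 5.** *Let $x$ be light and let $\mathcal R(x)$ be regular. Put $x_i=\max B_i(x)$, and let $T_i$ be the moment in pass $i$ when the stream leaves level $x_{i+1}$. For $1\le i\le p$, the runs $\mathcal R(x)$ and $\mathcal R(x_i)$ coincide up to $T_i$.*

*Proof.* We use induction on $i$. The capacities $n_x$ and $n_{x_i}$ differ only at levels $y\in(x,x_i]$. At such a level, $n_{x_i}(y)=k$ and $n_x(y)=N_j+1$ for some $j\ge i$. An item of that level with label at most $N_j$ has the same state in both runs. Call an item of that level *revealing* if its label exceeds $N_j$. The two runs take the same actions up to and including the first selection of a revealing item.

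Suppose this first selection occurs by time $T_i$. Let $e$ be the item, with $y$ and $j$ as above. In $\mathcal R(x)$, its target $(y,N_j+1)$ was not covered earlier. Since $N_j$ is a cut point, $e$ is premature for as long as fewer than $N_j$ items of level $y$ have been selected. There are two cases.

*Case 1: $y\le x_{i+1}$.* Then $i<p$ and $j\ge i+1$. By regularity, at least $N_j\ge N_{i+1}$ items of level $y$ were selected before $e$. The run $\mathcal R(x_i)$ made the same selections. So $B_{i+1}(x)$ is heavy, a contradiction.

*Case 2: $y>x_{i+1}$.* Then $j=i$, and pass $i$ does not reach level $y$ by time $T_i$. For $i=1$, this is already a contradiction.

For $i>1$, consider the moment when the stream leaves level $y$ in pass $i-1$. This moment is no later than $T_{i-1}$, because $y\le x_i$. At that moment, $e$ has either been selected or is in the buffer. In both situations, regularity implies that at least $N_i$ items of level $y$ have been selected. By induction, $\mathcal R(x_{i-1})$ made the same selections. So $B_i(x)$ is heavy, again a contradiction. $\square$

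*Proof of Theorem 5.* Let $\widetilde{\mathbb E}$ denote expectation when $X$ is uniform over the levels, with labels and coins distributed as before. Since $\Pr[X=x]\lambda^x$ does not depend on $x$,
$$f_{avg}(\pi)=\kappa\,\widetilde{\mathbb E}\Big[\frac{\text{utility of the run}}{k\lambda^X}\Big].\tag{12}$$

By (10), the total weight of all targets at levels above $X$ is at most
$$\sum_{i=1}^pM_i(N_i+1)D_i\lambda^X\le\frac2{q^2}\,k\lambda^X.\tag{13}$$

Let $Z$ be the covered weight at levels up to $X$, divided by $k\lambda^X$. Always $Z\le1$. For a $p$-block $B$, let $s_y(B)$ be the number of items of level $y$ selected by $\mathcal R(\max B)$. Then $\sum_ys_y(B)\le k$.

Suppose $X=x$ is light and the run is regular. Write $B=B_p(x)$, and consider a level $y\le x$. The stream leaves $y$ for the last time no later than $T_p$. By Lemma 5, at most $s_y(B)$ targets of this level have been covered by then.

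Any further target of level $y$ must come from an item that is in the buffer at that moment. By regularity, these targets all lie in one band. There are thus at most $d$ of them, and none if $m=0$. Hence
$$Z\le\frac1k\sum_{y\le x}(s_y(B)+d)\lambda^{y-x}\le\frac1k\sum_{y\le x}s_y(B)\lambda^{y-x}+\frac2{q^2}.$$

The numbers $s_y(B)$ are the same for every $x\in B$. Averaging the first term over all these $x$ gives
$$\frac1{q^2k}\sum_ys_y(B)\sum_{x\in B,\ x\ge y}\lambda^{y-x}\le\frac{q+1}{q^2}.$$

By Lemma 4 and (11), irregular runs and levels that are not light contribute at most $5/q^2$ to $\widetilde{\mathbb E}Z$. Therefore $\widetilde{\mathbb E}Z\le(q+8)/q^2$. Combining this with (12), (13) and Lemma 3,
$$\frac{f_{avg}(\pi)}{f_{avg}(\pi^*)}\le\frac{q+10}{q^2-1}\le\frac1{q-10}\le\frac1{L_p-9\ln L_p-11}.\qquad\square$$

**Corollary 1.** *Fix $\alpha>0$. In the worst case, ratio $\alpha$ takes $\log^*k\pm O_\alpha(1)$ passes in each of the following settings:*

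- *a cardinality constraint, if $\alpha<1-1/\mathrm e$;*
- *a matroid constraint, if $\alpha<1/2$;*
- *a knapsack constraint, if $\alpha$ is below an absolute constant.*

*The lower bound persists with a buffer of $n^{\Omega_\alpha(1/\log^*k)}$ items.*

*Proof.* Theorems 2 and 4 give the first two upper bounds. For a knapsack, use Theorem 3 with $9\le L_p<\mathrm e^9$. If $k<\mathrm e^9$, use the best singleton instead, which has ratio $1/k$.

A cardinality constraint is a special case of the other two. For large $k$, let $p$ be the largest integer with $L_p>\max\{100,3/\alpha\}$. Then $p=\log^*k-O_\alpha(1)$ and $L_p=O_\alpha(1)$. Theorem 5 bounds the ratio of every $p$-pass policy by $3/L_p<\alpha$. For any $m\ge k$, its instance has $n\le m^{O_\alpha(\log^*k)}$. $\square$

## References

1. Agarwal, A., Agarwal, S., Assadi, S., Khanna, S.: Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. In: COLT (2017)
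2. Badanidiyuru, A., Mirzasoleiman, B., Karbasi, A., Krause, A.: Streaming submodular maximization: Massive data summarization on the fly. In: KDD (2014)
3. Badanidiyuru, A., Vondrák, J.: Fast algorithms for maximizing submodular functions. In: SODA (2014)
4. Chakrabarti, A., Kale, S.: Submodular maximization meets streaming: Matchings, matroids, and more. Mathematical Programming 154 (2015)
5. El-Yaniv, R., Fiat, A., Karp, R.M., Turpin, G.: Optimal search and one-way trading online algorithms. Algorithmica 30 (2001)
6. Esfandiari, H., Karbasi, A., Mirrokni, V.: Adaptivity in adaptive submodularity. In: COLT (2021)
7. Fujii, K., Kashima, H.: Budgeted stream-based active learning via adaptive submodular maximization. In: NIPS (2016)
8. Golovin, D., Krause, A.: Adaptive submodularity: Theory and applications in active learning and stochastic optimization. Journal of Artificial Intelligence Research 42 (2011)
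9. Golovin, D., Krause, A.: Adaptive submodular optimization under matroid constraints. arXiv:1101.4450 (2011)
10. Guha, S., McGregor, A.: Tight lower bounds for multi-pass stream computation via pass elimination. In: ICALP (2008)
11. Hajiaghayi, M., Mittal, D., Monemizadeh, M.: Optimal streaming submodular maximization over matroids and knapsacks. arXiv:2612.11684 (2026)
12. Han, K., Cui, S., Zhu, T., Tang, J., Wu, B., Huang, H.: The power of randomization: Efficient and effective algorithms for constrained submodular maximization. arXiv:2106.07116 (2021)
13. Kuhnle, A.: Quick streaming algorithms for maximization of monotone submodular functions in linear time. In: AISTATS (2021)
14. Norouzi-Fard, A., Tarnawski, J., Mitrović, S., Zandieh, A., Mousavifar, A., Svensson, O.: Beyond 1/2-approximation for submodular maximization on massive data streams. In: ICML (2018)
15. Sabato, S., Hess, T.: Interactive algorithms: From pool to stream. In: COLT (2016)
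16. Tang, S., Yuan, J.: Streaming adaptive submodular maximization. arXiv:2208.08021 (2022)
17. Zhou, Y., Chakrabarty, D., Lukose, R.: Budget constrained bidding in keyword auctions and online knapsack problems. In: WINE (2008)

## 8 Appendix

### 8.1 Proof of Lemma 1

Fix the coins and the arrival order. Any history of the policy that can occur, with observation $\psi$, occurs exactly when $\Phi\sim\psi$. The expected increase in utility from the next selection is therefore its marginal. Summing over selections gives $f_{avg}(\pi)=f_0+\mathbb EV$, and likewise for $\pi'$.

Let $\pi@\pi'$ run $\pi$ and then run $\pi'$ from its start, where selecting an item a second time has no effect. The policies $\pi@\pi'$ and $\pi'@\pi$ select the same set. Since marginals are nonnegative,
$$f_{avg}(\pi')\le f_{avg}(\pi'@\pi)=f_{avg}(\pi@\pi').$$
When $\pi@\pi'$ selects $o\in O$ in its second part, its observation extends both the final observation $\psi$ of $\pi$ and the observation of $\pi'$ just before $o$. By Definition 1, the marginal is at most $\min\{u(o),\Delta(o\mid\psi)\}$. Applying the first identity to $\pi@\pi'$ completes the proof. $\square$

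### 8.2 Proof of Theorem 2

Let $k'=\lfloor\varepsilon k\rfloor$. The policy has two phases.

*First phase.* If $k'\ge\mathrm e^9$, run Algorithm 1 with $k'$ in place of $k$, choosing $p\le\log^*k$ so that $9\le\ln^{(p)}k'<\mathrm e^9$. Let $\theta=(v+r_pV)/k'$ at the end of this run. If $k'<\mathrm e^9$, skip this phase and let $\theta=v$.

In both cases, at most $k'$ items have been selected, and all marginals are at most $\theta$. Since $v\le\mathrm{OPT}$ and $\mathbb EV\le\mathrm{OPT}$, we have $k\,\mathbb E\theta\le(C/\varepsilon)\mathrm{OPT}$ with $C=2(\mathrm e^9+6)$.

*Second phase.* Make $H=\lceil\varepsilon^{-1}\ln(C/\varepsilon^2)\rceil$ more passes. In the $j$-th of them, select each arriving item whose marginal exceeds $(1-\varepsilon)^j\theta$. Stop if $k$ items have been selected in total.

Let $\psi^t$ and $V^t$ be the observation and total gain after $t$ selections of the second phase, or at the end of the run if there are fewer. Fix $t<k-k'$.

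If another selection occurs, say in the $j$-th pass, its marginal exceeds $(1-\varepsilon)^j\theta$, while all marginals are at most $(1-\varepsilon)^{j-1}\theta$. If none occurs, all marginals are at most $(1-\varepsilon)^H\theta$. In either case,
$$\max_e\Delta(e\mid\psi^t)\le\frac{V^{t+1}-V^t}{1-\varepsilon}+(1-\varepsilon)^H\theta.$$

Applying Lemma 1 to the policy stopped at $\psi^t$ gives
$$(1-\varepsilon)\mathrm{OPT}-\mathbb EV^t\le\frac k{1-\varepsilon}\,\mathbb E[V^{t+1}-V^t].$$
If $a_t$ denotes the left side, then $a_{t+1}\le(1-(1-\varepsilon)/k)\,a_t$. After $k-k'\ge(1-\varepsilon)k$ steps,
$$\mathbb EV\ge(1-\varepsilon)\big(1-\mathrm e^{-(1-\varepsilon)^2}\big)\mathrm{OPT}=(1-1/\mathrm e-O(\varepsilon))\,\mathrm{OPT}.$$
Rescaling $\varepsilon$ proves the theorem. $\square$
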